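# A Log-linear Algorithm for Exact Implicit Gradient Steps on the All Pairs Squared Hinge Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The all pairs squared hinge loss is a convex surrogate for the Area Under the ROC Curve (AUC), and its gradient can be computed by sorting. Many convex optimization methods need an implicit gradient step instead, also called the proximal operator. This step is harder because the pairs that violate the margin depend on the unknown output. We show that it nevertheless has an explicit formula: after a transformation within each class, the only unknown is one number, which is the fixed point of a weighted all pairs *linear* hinge loss. For $n^+$ positive and $n^-$ negative examples, with $n=n^++n^-$, this gives an exact algorithm for every learning rate in $O(n\log(1+\min\{n^+,n^-\}))$ time, which is optimal for algebraic computation trees. We also give closed forms for the inverse of the gradient and for the convex conjugate. Finally, we prove that increasing the learning rate never makes a pair violate the margin again.

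## 1 Introduction

Binary classifiers for unbalanced data are often evaluated by the AUC, the fraction of positive–negative pairs that they rank correctly. Training usually replaces this fraction by a convex loss summed over the same pairs. Rust and Hocking (2023) showed that for the squared hinge loss, this sum can be computed by one sort followed by a sweep that updates three coefficients. They also reported that their training runs diverge at large learning rates.

The classical remedy for sensitivity to the learning rate is the implicit step, which evaluates the gradient at the point where the step ends (Rockafellar, 1976). It is also the basic operation of splitting methods, which treat the loss and the model separately. For a loss that sums over examples, an implicit step on the predictions consists of $n$ scalar problems. For the all pairs loss it is a coupled system of $n$ equations containing $n^+n^-$ hinges.

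This paper asks whether the implicit step can be computed exactly, and as quickly as the gradient. The answer is yes. The main idea is a change of variable on the prediction axis, under which the order of the outputs can be read from the inputs up to a single shift.

### 1.1 Contributions and organization

Our main contribution is a formula for the implicit step (Theorem 2), with an optimal algorithm for evaluating it (Theorem 3). Section 2 defines the problems and the change of variable. Section 3 first inverts the gradient (Theorem 1), and then solves the implicit step. Section 4 gives an example and derives consequences for the path of solutions (Theorem 4) and for kernel learning. Section 5 discusses the scope of the results.

### 1.2 Related work

**Computing all pairs losses and gradients.** Sorting algorithms for the squared hinge appear in Chapelle and Keerthi (2010), Lee and Lin (2014), and Rust and Hocking (2023). They can be used inside an iterative solver for the implicit step. For learning rate $\lambda$ and relative error $\varepsilon$, the standard bound for accelerated gradient descent is $O(\sqrt{1+\lambda n}\log(1/\varepsilon))$ gradient evaluations.

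**Proximal operators based on sorting.** Sorting followed by pooling of adjacent values gives the proximal operators of the sorted $\ell_1$ norm (Bogdan et al., 2015), the clustered lasso penalty (Lin et al., 2019), and spectral risks (Xiao et al., 2023, 2026). These functions are invariant under all permutations, so the output has the same order as the input. In our problem the two classes move through each other, and finding their final interleaving is the difficulty.

**Matrices with given row and column sums.** Inverting our gradient is dual to finding the nonnegative matrix of least Euclidean norm with given row and column sums. This is quadratically regularized transport with zero cost (Lorenz et al., 2021). Bertrand et al. (2020) discuss the additive formula that holds when the nonnegativity constraints can be ignored. For an extension they refer to Bertrand's thesis, which we have not consulted. Calvillo and Romero (2016) solve the general case recursively, in time linear in the number of matrix entries. Theorem 1 gives an explicit solution in time log-linear in the number of rows and columns.

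| Method | Problem | Exact | Time |
|---|---|---|---|
| Chapelle and Keerthi; Rust and Hocking | Loss and gradient | Yes | $O(n\log n)$ |
| Calvillo and Romero | Least norm matrix | Yes | $O(n^+n^-)$ |
| Accelerated gradient descent | Implicit step | No | $O(n\log n\,\sqrt{1+\lambda n}\,\log\frac1\varepsilon)$ |
| This work | Inverse gradient, conjugate | Yes | $O(n\log n)$ |
| This work | Implicit step | Yes | $\Theta(n\log(1+\min\{n^+,n^-\}))$ |

*Table 1: Algorithms related to the all pairs squared hinge loss.*

**Novelty with respect to previous work.** To our knowledge, no exact sub-quadratic algorithm for the implicit step was known (Table 1). The new ingredient is the reduction to an explicit scalar equation. We solve that equation with known tools: the pivot rule of Johnson and Mizoguchi (1978), median halving (Brucker, 1984), and sorting only as far as needed (Karp et al., 1988). Mohapatra et al. (2018) used the last idea to avoid sorting the majority class in another ranking problem.

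## 2 Models and Definitions

Throughout, $j,j'$ range over positive examples, $k,k'$ over negative examples, and $i$ over both. Both classes are nonempty. We write $I[\cdot]$ for an indicator and $(t)_+=\max\{t,0\}$. Running times count arithmetic operations and comparisons on real numbers.

### 2.1 The loss and its implicit step

Let $\hat y_i$ be predictions, $y_i\in\{-1,1\}$ labels, and $m\ge0$ a margin. Following Rust and Hocking, we absorb the margin into the augmented predictions $v_i=\hat y_i+mI[y_i=-1]$. With a factor $1/2$ for convenience, the loss is

$$L(v)=\frac12\sum_j\sum_k (v_k-v_j)_+^2 .$$

A pair $(j,k)$ is *active* at $v$ if $v_k>v_j$. If $E$ is the set of active pairs, then $\nabla L(v)=H_Ev$, where $H_E$ is the Laplacian of the graph with edge set $E$. Its eigenvalues lie in $[0,n]$, so $\nabla L$ is $n$-Lipschitz.

**Implicit step.** For a learning rate $\lambda>0$, define

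$$\operatorname{prox}_{\lambda L}(v)=\arg\min_u\ \tfrac12\|u-v\|^2+\lambda L(u).$$

By strict convexity, this is the unique solution $u$ of

$$u_j=v_j+\lambda\sum_k(u_k-u_j)_+,\qquad u_k=v_k-\lambda\sum_j(u_k-u_j)_+ .\tag{1}$$

Subtracting $m$ from each $u_k$ converts the result back to ordinary predictions.

**Conjugate.** The convex conjugate is $L^*(g)=\sup_u\{\langle g,u\rangle-L(u)\}$. We call $g$ *admissible* if $g_j\le0\le g_k$ for all $j,k$, and $\sum_i g_i=0$.

### 2.2 Functional representation of the predictions

We represent unknown predictions as $u_i=T(z_i)$, using a vector $z$ of *keys* and a continuous, nondecreasing, piecewise linear function $T$. The keys define two counting functions,

$$P(t)=\sum_j I[z_j<t],\qquad N(t)=\sum_k I[z_k>t].$$

Since $T$ is nondecreasing,

$$(u_k-u_j)_+=\int I[z_j<t<z_k]\,T'(t)\,dt.\tag{2}$$

Summing over either class gives

$$\sum_k(u_k-u_j)_+=\int_{z_j}^{\infty}N\,T',\qquad \sum_j(u_k-u_j)_+=\int_{-\infty}^{z_k}P\,T'.\tag{3}$$

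In the next section we choose the keys and the slope $T'$ so that these integrals take the required values.

## 3 Algorithms

We begin with the equation $\nabla L(u)=g$, for which all keys are explicit. The implicit step uses a similar construction with one extra scalar unknown.

### 3.1 Inverse gradient (no proximal term)

For admissible $g$, let $\tau=\sum_j|g_j|=\sum_k|g_k|$, and define the keys

$$z_j=\sum_{j'}\bigl(|g_{j'}|-|g_j|\bigr)_+,\qquad z_k=\tau-\sum_{k'}\bigl(|g_{k'}|-|g_k|\bigr)_+ .\tag{4}$$

All keys lie in $[0,\tau]$. Some positive example has key $0$ and some negative example has key $\tau$, so $P,N\ge1$ on $(0,\tau)$. Set

$$u_i=\int_0^{z_i}\frac{dt}{P(t)N(t)}.\tag{5}$$

**Theorem 1.** *If $g$ is admissible, then (5) satisfies $\nabla L(u)=g$, and $L^*(g)=\frac12\langle g,u\rangle$. Moreover, $\pi_{jk}=(u_k-u_j)_+$ is the unique nonnegative matrix of least Euclidean norm with row sums $|g_j|$ and column sums $|g_k|$. If $g$ is not admissible, then $L^*(g)=+\infty$.*

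*Proof.* Number the positive examples $1,\dots,n^+$ by decreasing $|g_j|$. For this calculation, append a dummy entry with magnitude $0$ and key $\tau$. Equation (4) gives

$$z_{r+1}-z_r=r\,(|g_r|-|g_{r+1}|),$$

and $P=r$ on $(z_r,z_{r+1})$. Take $T'=1/(PN)$ on $(0,\tau)$ and $T'=0$ elsewhere. Then (3) gives

$$\sum_k(u_k-u_j)_+=\int_{z_j}^{\tau}\frac{dt}{P(t)}=\sum_{r=j}^{n^+}\bigl(|g_r|-|g_{r+1}|\bigr)=|g_j|.$$

Reflecting $t$ to $\tau-t$ gives $\sum_j(u_k-u_j)_+=|g_k|$ in the same way. Thus $\nabla L(u)=g$, and $\pi$ has the stated row and column sums. It follows that

$$\langle g,u\rangle=\sum_{j,k}(u_k-u_j)\pi_{jk}=\|\pi\|^2=2L(u).$$

The supremum defining $L^*(g)$ is attained at $u$, so it equals $\frac12\langle g,u\rangle$.

If $\pi'\ge0$ has the same row and column sums, then

$$\langle\pi,\pi'\rangle\ge\sum_{j,k}(u_k-u_j)\pi'_{jk}=\langle g,u\rangle=\|\pi\|^2.$$

Therefore $\|\pi'\|^2\ge\|\pi\|^2+\|\pi'-\pi\|^2$, which proves minimality and uniqueness.

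Finally, $L$ vanishes on the rays generated by $e_j$, $-e_k$ and $\pm(1,\dots,1)$, where $e_i$ is a coordinate vector. An inadmissible $g$ has positive inner product with one of these generators, so $L^*(g)=+\infty$. ∎

The formula has a geometric interpretation. For each $t\in(0,\tau)$, the pairs with $z_j<t<z_k$ form a $P(t)\times N(t)$ rectangle. By (2), the least norm matrix is the integral over $t$ of the uniform distribution on that rectangle.

> **Algorithm 1: Inverse gradient and conjugate**
> 1. Input: an admissible vector $g$.
> 2. Sort $|g_i|$ within each class, and compute the keys (4) by cumulative sums.
> 3. Merge the keys, and compute (5) by a cumulative sum over consecutive gaps.
> 4. Output: $u$ and $L^*(g)=\frac12\langle g,u\rangle$.

Algorithm 1 takes $O(n\log n)$ time and $O(n)$ space. Any entry of $\pi$ is then available in constant time.

### 3.2 Implicit step

We first stretch the predictions within each class:

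$$\tilde v_j=v_j+\lambda\sum_{j'}(v_j-v_{j'})_+,\qquad \tilde v_k=v_k-\lambda\sum_{k'}(v_{k'}-v_k)_+ .\tag{6}$$

This preserves the order within each class. Let $r_i$ be the rank of example $i$ in its class, counting positives from the smallest and negatives from the largest. Ties are broken by index. Define

$$\phi(r)=\frac{\lambda r}{1+\lambda r},\qquad w_i=\phi(r_i)-\phi(r_i-1)>0.\tag{7}$$

The two classes interact through the scalar equation

$$s=\Psi(s),\qquad\text{where}\quad \Psi(s)=\sum_j\sum_k w_jw_k\,(s+\tilde v_k-\tilde v_j)_+ .\tag{8}$$

Thus $\Psi(s)$ is a weighted all pairs linear hinge loss with margin $s$. Its slope lies between $0$ and $\phi(n^+)\phi(n^-)<1$. Hence (8) has exactly one solution, and that solution is nonnegative.

Using this solution, define

$$z_j=\tilde v_j,\qquad z_k=\tilde v_k+s,\qquad U(t)=\phi(P(t)),\qquad V(t)=\phi(N(t)).$$

**Theorem 2.** *For every $v\in\mathbb R^n$ and $\lambda>0$, the implicit step $u=\operatorname{prox}_{\lambda L}(v)$ is*

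$$u_j=v_j+\int_{z_j}^{\infty}(1-U)V,\qquad u_k=v_k-\int_{-\infty}^{z_k}U(1-V).\tag{9}$$

*The coordinates of $u$ have the same order and the same ties as the keys. Furthermore, $s=\lambda\sum_j(u_j-v_j)$.*

*Proof.* Define $u$ by (9). We will show that it satisfies (1).

**Three integrals.** The positives with $z_j<t$ are those of ranks $1,\dots,P(t)$, and similarly for the negatives with $z_k>t$. The weights (7) therefore telescope:

$$U(t)=\sum_jw_jI[z_j<t],\qquad V(t)=\sum_kw_kI[z_k>t].$$

Multiplying, integrating and using (8), we obtain

$$\int_{-\infty}^{\infty}UV=\sum_{j,k}w_jw_k(z_k-z_j)_+=s.\tag{10}$$

We also have

$$\int_{-\infty}^{z_j}U=z_j-v_j,\qquad \int_{z_k}^{\infty}V=v_k-\tilde v_k=v_k+s-z_k.\tag{11}$$

To check the first identity, note that both sides vanish at rank 1. Suppose that $v$ increases by $\delta$ from rank $r$ to rank $r+1$. By (6), the key increases by $(1+\lambda r)\delta$, and $U=\phi(r)$ on this gap. Both sides therefore increase by $\lambda r\delta$. The second identity follows by the same induction, starting at the largest negative.

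**One function represents both classes.** Define

$$T(t)=t-\int_{-\infty}^tU+\int_t^\infty(1-U)V.$$

Away from the keys, $T'=(1-U)(1-V)>0$. The first identity in (11) gives $T(z_j)=u_j$. For a negative example,

$$\begin{aligned}
T(z_k)&=v_k+s-\int_{-\infty}^{z_k}U-\int_{z_k}^\infty UV\\
&=v_k-\int_{-\infty}^{z_k}U+\int_{-\infty}^{z_k}UV\\
&=u_k.
\end{aligned}$$

These three equalities use (11), (10) and (9), respectively. Thus $u_i=T(z_i)$ for every $i$. Since $T$ is strictly increasing, the claim about order and ties follows.

**Optimality.** By the definition of $\phi$, we have $\lambda P(1-U)=U$ and $\lambda N(1-V)=V$. Substituting into (3) gives

$$\lambda\sum_k(u_k-u_j)_+=\int_{z_j}^\infty(1-U)V=u_j-v_j,$$

$$\lambda\sum_j(u_k-u_j)_+=\int_{-\infty}^{z_k}U(1-V)=v_k-u_k.$$

These are the equations (1). Finally, summing (9) over $j$ gives

$$\lambda\sum_j(u_j-v_j)=\int\lambda P(1-U)V=\int UV=s.\qquad∎$$

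### 3.3 Solving the scalar equation in optimal time

The function $\Psi$ is piecewise linear, with $n^+n^-$ breakpoints $\tilde v_j-\tilde v_k$, counted with multiplicity. Algorithm 2 searches these breakpoints without listing them. We call the breakpoints with a fixed $j$ a *row*.

> **Algorithm 2: Exact implicit step**
> 1. Input: augmented predictions $v$, labels, and $\lambda>0$.
> 2. Sort each class, and compute $\tilde v$ and $w$ from (6) and (7).
> 3. Initialize $J\gets(0,\infty)$.
> 4. While the open interval $J$ contains a breakpoint:
>    - In each row, find the number of breakpoints in $J$ and, if there are any, a median one.
>    - Let $c$ be a median of these row medians, weighted by their counts.
>    - If $\Psi(c)>c$, move the left endpoint of $J$ to $c$. Otherwise move the right endpoint to $c$.
> 5. Solve $s=\Psi(s)$, which is now a linear equation on the closure of $J$.
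> 6. Merge the keys, and output (9) using two cumulative sums.

**Theorem 3.** *Algorithm 2 computes the implicit step in $O(n\log n)$ time, uniformly in $v$ and $\lambda$. A variant takes $O(n\log(1+\min\{n^+,n^-\}))$ time. For every fixed $\lambda>0$, any computation tree using $+,-,\times,\div$ and sign tests needs $\Omega(n\log(1+\min\{n^+,n^-\}))$ operations in the worst case.*

*Proof.* **Log-linear bound.** To evaluate $\Psi(c)$, merge the sorted lists $(\tilde v_j)$ and $(\tilde v_k+c)$. Sweep upward, maintaining $A=\sum w_j$ and $B=\sum w_j\tilde v_j$ over the positives already passed. Each negative contributes $w_k(A(\tilde v_k+c)-B)$. This is a weighted linear version of the sweep of Rust and Hocking, and it takes $O(n)$ time.

In each sorted row, the breakpoints in $J$ form a contiguous range. Two merges find all these ranges, and weighted median selection takes linear time. Each round therefore costs $O(n)$.

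Since $\Psi(c)-c$ is strictly decreasing, the closure of $J$ always contains $s$. At least a quarter of the breakpoints in $J$ are at most $c$, and at least a quarter are at least $c$. Each round removes one of these two sets, so there are $O(\log n)$ rounds.

**Unbalanced classes.** Negating $v$ and exchanging the classes preserves the problem, so assume $p=n^+\le q=n^-$. Put $b=p+1$. If $b^3>q$, the preceding bound suffices. Otherwise we sort only the positives.

The function $G(t)=t-\lambda\sum_k(v_k-t)_+$ is an increasing bijection, and $\tilde v_k=G(v_k)$. We have

$$\Gamma(\theta):=\sum_kw_k(\tilde v_k-\theta)_+=G^{-1}(\theta)-\theta.$$

Indeed, both expressions are continuous, vanish for large $\theta$, and have slope $-\phi(R)$ between breakpoints, where $R=\#\{k:\tilde v_k>\theta\}$. If $S$ is the sum of $v_k$ over these $R$ examples, then

$$G^{-1}(\theta)=\frac{\theta+\lambda S}{1+\lambda R},\qquad \Psi(c)=\sum_jw_j\,\Gamma(\tilde v_j-c).$$

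We partition the negatives into unsorted *blocks* of consecutive ranks. Each block stores the number and sum of the values ranked before it, and a *boundary* $\gamma$, the value of $G$ at its smallest element. The block of $\theta$ is the first block with $\gamma\le\theta$, or the last block if there is none. All earlier blocks count toward $R$, and no later block does.

Given the block of $\theta$, we can find $R$ and $S$ in time linear in its size. To do so, evaluate $G$ at the median undecided element and compare the result with $\theta$. This decides half of the elements, and we repeat on the other half.

We maintain an open interval $J$ whose closure contains $s$, such that for each $j$ the block of $\tilde v_j-c$ is the same for all $c\in J$. Call these blocks *live*; there are at most $p$ of them. Initially there is one block and $J=(0,\infty)$.

In one round, split each live block by repeated selection into $b$ blocks of nearly equal size, or into singletons if it is smaller than $b$. If the live blocks have total size $C$, this costs $O(C\log b)$. For each $j$, form the numbers $\tilde v_j-\gamma$ for the new boundaries within its former block. There are $O(b^2)$ such numbers. Sort those that lie in $J$, and locate $s$ among them by binary search. This shrinks $J$ and restores the invariant.

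The search uses $O(\log b)$ evaluations of $\Psi$, each costing $O(p(\log b+C/b))$. A round therefore costs $O((C+b^2)\log b)$. After $r$ rounds we have $C\le b\lceil q/b^r\rceil$, and after $\lceil\log_bq\rceil$ rounds all live blocks are singletons. The total cost is

$$O(q\log b+b^2\log q)=O(q\log b),$$

because $b^3\le q$. At most $p$ breakpoints now remain in $J$. One more binary search and one linear equation give $s$ and all the values $\Gamma(\tilde v_j-s)$.

It remains to recover $u$. We know $\int_{z_j}^\infty V=\Gamma(\tilde v_j-s)$ for each $j$, and $U$ is constant between consecutive positive keys and after the last one. Thus (9) gives every $u_j$ in $O(p)$ total time. By (1), each $u_k$ is the solution of

$$u_k+\lambda\sum_j(u_k-u_j)_+=v_k.$$

The left side is one increasing piecewise linear function of $u_k$, with at most $p$ breakpoints. We tabulate it once and invert it in $O(\log b)$ time per negative.

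**Lower bound.** Consider vectors $u$ whose $p$ positive coordinates are distinct and in a fixed order. Assign each negative coordinate to one of the $p+1$ open gaps that they determine. These assignments give $(p+1)^q$ nonempty open sets, with distinct active sets $E$.

The invertible map $\mathrm{Id}+\lambda H_E$ sends the corresponding set to an open set of inputs, on which the implicit step equals $(\mathrm{Id}+\lambda H_E)^{-1}$. These linear maps are all distinct.

A tree of finite depth has finitely many leaves, each of which outputs a fixed rational map. For each of the open input sets, some leaf receives a subset of positive measure. Its rational map must then equal the corresponding linear map identically. Hence there are at least $(p+1)^q$ leaves, and the depth is at least $q\log_3(p+1)$. ∎

## 4 Consequences

### 4.1 The formula detects pairs that stop being active

Take $\lambda=1$, positive values $(0,4)$, and augmented negative values $(5,3)$. The stretched values are $(0,8)$ and $(5,1)$, and each class has weights $(1/2,1/6)$. Equation (8) becomes

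$$s=\tfrac14(s+5)_++\tfrac1{12}(s+1)_++\tfrac1{12}(s-3)_++\tfrac1{36}(s-7)_+,$$

whose solution is $s=2$. The keys are $(0,8)$ and $(7,3)$. Since $8>7$, the pair with initial values $4$ and $5$ is no longer active after the step. Formula (9) gives positive values $(2,4)$ and negative values $(3.5,2.5)$, which satisfy (1).

### 4.2 A larger learning rate never reactivates a pair

Solution paths of support vector machines can have exponentially many pieces (Gärtner et al., 2012). Theorem 2 lets us rule this out for the implicit step. Fix $v$, and let $E(\lambda)$ be the active set at $u(\lambda)=\operatorname{prox}_{\lambda L}(v)$, with $u(0)=v$.

**Theorem 4.** *If $0\le\lambda<\lambda'$, then $E(\lambda')\subseteq E(\lambda)$. In particular, the active set changes at most $n^+n^-$ times. For all class sizes, there are inputs for which it changes $(n^+-1)n^-$ times.*

*Proof.* By (1), $u_j\ge v_j$ and $u_k\le v_k$, which settles the case $\lambda=0$. For $\lambda>0$, let $\tau(\lambda)=\sum_j(u_j-v_j)$. Fix a pair $(j,k)$. By Theorem 2 and (6), this pair is active exactly when

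$$D(\lambda):=\frac{z_k-z_j}{\lambda}=\frac{v_k-v_j}{\lambda}+\tau(\lambda)-C_{jk}>0,$$

where $C_{jk}$ does not depend on $\lambda$. Both $s$ and $u$ are continuous in $\lambda\ge0$, by (8) and (9).

For a fixed set $E$, we have $E(\lambda)=E$ exactly when $(\mathrm{Id}+\lambda H_E)^{-1}v$ has active set $E$. This is a finite list of sign conditions on rational functions of $\lambda$. Thus $(0,\infty)$ splits into finitely many points and open intervals on which $E(\lambda)$ is constant.

On one such interval, put $M=(\mathrm{Id}+\lambda H_E)^{-1}$. Differentiating $u+\lambda H_Eu=v$ gives

$$\lambda u'=Mu-u.$$

The matrix $M$ is symmetric and fixes the all-ones vector. Its entries are also nonnegative. Indeed, if $(\mathrm{Id}+\lambda H_E)a\ge0$ and $a_i$ is the smallest coordinate of $a$, then $(H_Ea)_i\le0$, so $a_i\ge0$.

Let $e$ be the indicator vector of the positive class, and put $c=Me$. Then $c\in[0,1]^n$ and $\sum_i(c_i-e_i)=0$. If $(j,k)$ is active, we obtain

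$$\begin{aligned}
\lambda\tau'&=\sum_i(c_i-e_i)(u_i-u_j)\\
&\le\sum_{j'}(u_j-u_{j'})_++\sum_{k'}(u_{k'}-u_j)_+\\
&\le\sum_{j'}(u_k-u_{j'})_++\sum_{k'}(u_{k'}-u_j)_+\\
&=\frac{(v_k-u_k)+(u_j-v_j)}{\lambda}<\frac{v_k-v_j}{\lambda}.
\end{aligned}$$

The second line uses $c_i-e_i\in[-1,0]$ for positives and $c_i-e_i\in[0,1]$ for negatives. The third line uses $u_j<u_k$. The last line uses (1), and then $u_j<u_k$ again.

Therefore $D'<0$ on every interval where the pair is active. The continuous function $D_+$ is consequently nonincreasing on $(0,\infty)$, which proves the inclusion.

For the last claim, write $p=n^+$ and $q=n^-$. Give the negatives the values $1,\dots,q$. Give one positive the value $-(q+1)^2$, and give the others distinct values in $(0,1/p)$. Initially every pair is active.

Let $E_1$ consist of the $q$ pairs containing the exceptional positive. As $\lambda\to\infty$, the coordinates of $(\mathrm{Id}+\lambda H_{E_1})^{-1}v$ in this star converge to their mean, which is negative. The other coordinates stay fixed. Within the star, $u_k-u_j=(v_k-u_j)/(1+\lambda)$, which is positive for large $\lambda$. Hence $E(\lambda)=E_1$ eventually, and $(p-1)q$ pairs leave the active set.

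If pairs $(j,k)$ and $(j',k')$ leave at the same $\lambda$, continuity gives $\tilde v_j-\tilde v_{j'}=\tilde v_k-\tilde v_{k'}$. But when $k\ne k'$, equation (6) gives

$$|\tilde v_j-\tilde v_{j'}|<\frac{1+\lambda p}{p}\le1+\lambda\le|\tilde v_k-\tilde v_{k'}|.$$

Thus $k=k'$, and then $j=j'$. The pairs therefore leave one at a time. ∎

### 4.3 Kernel learning has the iteration bound of ridge regression

Let $K\ne0$ be the matrix of a positive semidefinite kernel on the training features $\mathbf x_1,\dots,\mathbf x_n$. Let $\mu_i=mI[y_i=-1]$ and $\rho>0$. In the associated Hilbert space, consider

$$\mathrm{OPT}=\min_f\ L\bigl((f(\mathbf x_i))_{i}+\mu\bigr)+\frac\rho2\|f\|^2,$$

with minimizer $f^\star$. Let $\kappa$ be the condition number of $K+(\rho/n)\mathrm{Id}$, and suppose that the extreme eigenvalues of this matrix are known.

**Corollary 5.** *For $0<\varepsilon<1$, a function $f$ with $\frac\rho2\|f-f^\star\|^2\le\varepsilon\,\mathrm{OPT}$ can be found in $\lceil\sqrt\kappa\ln(2/\varepsilon)\rceil$ iterations. Each iteration uses one multiplication by $K$ and $O(n\log n)$ other operations.*

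*Proof.* The Fenchel dual minimizes

$$Q(g)=L^*(g)-\langle g,\mu\rangle+\frac{g^\top Kg}{2\rho}.$$

Let $g^\star$ be its minimizer, and let $f_g$ be the kernel expansion with coefficients $-g/\rho$. Then $Q(0)=0$, $Q(g^\star)=-\mathrm{OPT}$, and $f_{g^\star}=f^\star$.

Since $\nabla L$ is $n$-Lipschitz, $Q_2(g)=L^*(g)-\|g\|^2/(2n)$ is convex. The remainder $Q_1=Q-Q_2$ is a quadratic with Hessian $K/\rho+\mathrm{Id}/n$. Write $\sigma$ and $\kappa\sigma$ for its extreme eigenvalues. For such a sum, accelerated proximal gradient descent from $0$, with step $\eta=1/(\kappa\sigma)$, satisfies

$$Q(g^t)-Q(g^\star)\le(1-\kappa^{-1/2})^t\Bigl(Q(0)-Q(g^\star)+\frac\sigma2\|g^\star\|^2\Bigr)$$

(Beck, 2017, Theorem 10.42). By strong convexity, the last bracket is at most $2\,\mathrm{OPT}$. The left side is at least $(g^t-g^\star)^\top K(g^t-g^\star)/(2\rho)=\frac\rho2\|f_{g^t}-f^\star\|^2$. This proves the iteration bound.

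To implement an iteration, put $\beta=1-\eta/n>0$. Completing the square, and then using Moreau's identity and the degree-two homogeneity of $L$, gives

$$\operatorname{prox}_{\eta Q_2}(a)=\operatorname{prox}_{(\eta/\beta)L^*}(a/\beta)=a/\beta-\operatorname{prox}_{(\beta/\eta)L}(a/\beta).$$

Algorithm 2 computes the last term. ∎

The standard accelerated bound using only $\nabla L$ has $1+n\|K\|/\rho$ in place of $\kappa$. That quantity is at least $\kappa$, and it diverges as $\rho\to0$. When $K$ is nonsingular, $\kappa$ stays bounded by the condition number of $K$.

## 5 Discussion and conclusions

We have shown that an exact implicit step on the all pairs squared hinge loss costs no more, asymptotically, than sorting the predictions. Stretching each class separately and shifting one of them produces exactly the order of the output, and the shift solves one explicit scalar equation. Together with Theorem 1, this makes the loss, its gradient, its conjugate and its proximal operator all computable in log-linear time.

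Our results concern exact arithmetic. We have not run timing experiments or analyzed rounding error, which may matter for very large $\lambda$, when the slope of $\Psi$ approaches one. The implicit step also acts on predictions. Training a parametric model requires combining it with a step for the model, as in Corollary 5, and we make no convergence claim for neural networks.

Two extensions remain open. The first is an arbitrary learning rate for each example, under which the order within a class can change. The second is ranking with three or more label values, where an example in a middle class is pushed in both directions.

## References

- A. Beck (2017). *First-Order Methods in Optimization*. SIAM.
- P. Bertrand, M. Broniatowski and J.-F. Marcotorchino (2020). Independence versus indetermination: basis of two canonical clustering criteria. arXiv:2007.08820.
- M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. Candès (2015). SLOPE: adaptive variable selection via convex optimization. *Annals of Applied Statistics* 9.
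- P. Brucker (1984). An $O(n)$ algorithm for quadratic knapsack problems. *Operations Research Letters* 3.
- G. Calvillo and D. Romero (2016). On the closest point to the origin in transportation polytopes. *Discrete Applied Mathematics* 210.
- O. Chapelle and S. S. Keerthi (2010). Efficient algorithms for ranking with SVMs. *Information Retrieval* 13.
- B. Gärtner, M. Jaggi and C. Maria (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3.
- D. B. Johnson and T. Mizoguchi (1978). Selecting the $K$th element in $X+Y$ and $X_1+X_2+\cdots+X_m$. *SIAM Journal on Computing* 7.
- R. Karp, R. Motwani and P. Raghavan (1988). Deferred data structuring. *SIAM Journal on Computing* 17.
- C.-P. Lee and C.-J. Lin (2014). Large-scale linear RankSVM. *Neural Computation* 26.
- M. Lin, Y.-J. Liu, D. Sun and K.-C. Toh (2019). Efficient sparse semismooth Newton methods for the clustered lasso problem. *SIAM Journal on Optimization* 29.
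- D. Lorenz, P. Manns and C. Meyer (2021). Quadratically regularized optimal transport. *Applied Mathematics & Optimization* 83.
- P. Mohapatra, M. Rolínek, C. V. Jawahar, V. Kolmogorov and M. P. Kumar (2018). Efficient optimization for rank-based loss functions. *CVPR*. arXiv:1604.08269.
- R. T. Rockafellar (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* 14.
- K. Rust and T. Hocking (2023). A log-linear gradient descent algorithm for unbalanced binary classification using the all pairs squared hinge loss. arXiv:2302.11062.
- R. Xiao, Y. Ge, R. Jiang and Y. Yan (2023). A unified framework for rank-based loss minimization. arXiv:2310.17237.
- R. Xiao, R. Jiang, X. Li and D. Sun (2026). A semismooth Newton augmented Lagrangian method for sparse spectral risk optimization. arXiv:2607.05991.
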